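\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,hyperref}

\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Last-Iterate Convergence \\ of Forgetful Learning in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two players who run optimistic mirror descent in a zero-sum game with $M$ actions each. Methods that do not forget the past, such as optimistic multiplicative weights, are known to have no game-independent last-iterate convergence rate. The Euclidean method forgets, and it has the rate $O(T^{-1/2})$. We determine to what extent forgetting is sufficient. Every strongly convex regularizer with a Lipschitz gradient has a game-independent polynomial last-iterate rate. However, the best exponent valid for all such regularizers lies between $M^{-O(M^2)}$ and $2^{-\Omega(M)}$, and the deterioration occurs for regularizers arbitrarily close to the Euclidean one. We also analyze optimistic exponential weighting with truncation. Over an infinite horizon, it has only $O(\log^3M/\epsilon^4)$ rounds with duality gap above $\epsilon$. Nevertheless, a round with constant gap can occur after time $2^{M^{1/10}}$.
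\end{abstract}

\section{Introduction}\label{sec:intro}
Self-play between online learning algorithms is a standard way to compute equilibria of zero-sum games, and a basic model of how independent agents adapt to each other. In each round, both players choose a distribution over their actions, observe the expected loss of each action, and update. Optimistic mirror descent \cite{popov,rs} is a central family of such algorithms. Its best-known members are optimistic gradient descent-ascent (OGDA) and optimistic multiplicative weights (OMWU).

The quality of a pair of strategies is measured by its duality gap. Regret bounds control the gap of the time-averaged pair. They do not control the pair played in round $T$, which is called the last iterate. We are interested in last-iterate rates that are \emph{uniform}, i.e., that depend on the size of the game but not on its entries.

The state of the art separates the two algorithms sharply. OGDA has a uniform last-iterate rate of $O(T^{-1/2})$, with a constant polynomial in the size of the game \cite{coz,gtg}; see \cite{gpd} for the unconstrained case. OMWU also converges \cite{dp}, even linearly \cite{wei,linear}, but the constants depend on the game. Cai et al.\ \cite{forget} proved that this dependence is unavoidable, already in $2\times2$ games, for OMWU and several other follow-the-regularized-leader methods. They attributed it to a lack of \emph{forgetfulness}: an action that was bad for a long time needs a long time to recover. Later work studies weaker modes of convergence for OMWU and the causes of its slowness \cite{separation,energy,best}. Forgetfulness itself was left informal, and \cite{flbr} calls for its further study.

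This leaves the converse question: \emph{does a forgetful algorithm have a fast last iterate?} Mirror descent forgets whenever its regularizer is smooth up to the boundary of the simplex. For such regularizers, some iterate among the first $T$ has gap $O(T^{-1/2})$ \cite{apfs}. To our knowledge, no uniform rate for the last iterate was known beyond the Euclidean geometry, and no obstruction to the rate $O(T^{-1/2})$ was known either. The proofs for OGDA use a residual that decreases in every round, and they rely on the Euclidean structure.

We answer the question for optimistic mirror descent. Forgetting always gives a uniform polynomial rate, but in general it does not give a rate whose exponent is independent of the dimension. Our subject is the behavior of these standard dynamics. Faster last iterates can be obtained by leaving this family, e.g., by anchoring \cite{cz} or by playing running averages \cite{a2l}.

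\subsection{Contributions}
\begin{itemize}
\item We prove a uniform last-iterate rate $O(T^{-c_M})$, with $c_M=M^{-O(M^2)}$, for every smooth and strongly convex regularizer (Theorem \ref{thm:upper}).
\item We prove that the exponent must be exponentially small in $M$ for some regularizers whose condition number is arbitrarily close to $1$ (Theorem \ref{thm:lower}). Thus the guarantee of OGDA does not survive small perturbations of its regularizer.
\item We show that truncating OMWU gives an average gap of $O(\log^{3/4}M\cdot T^{-1/4})$ in every game (Theorem \ref{thm:few}). OMWU has no uniform polynomial bound of this kind \cite{separation}, and the bounds for smooth regularizers in \cite{coz,apfs} are polynomial in $M$.
\item We give an explicit game in which the same truncated algorithm has a constant gap at an exponentially late time (Theorem \ref{thm:late}).
\end{itemize}

\subsection{Outline}
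The sections contain the statements, and all proofs are deferred to the appendices.
\begin{enumerate}
\item[\ref{sec:problem}:] We define the dynamics and forgetfulness.
\item[\ref{sec:lower}:] We give the lower bound near the Euclidean regularizer.
\item[\ref{sec:upper}:] We give the uniform last-iterate rate.
\item[\ref{sec:trunc}:] We analyze optimistic exponential weighting with truncation.
\item[\ref{sec:conclusion}:] We summarize and state what remains open.
\end{enumerate}

\section{Problem Description}\label{sec:problem}
Let $\mathcal X$ be the probability simplex in $\mathbb R^M$, with $M\geq2$. A game is a matrix $A\in[-1,1]^{M\times M}$. The first player chooses $x\in\mathcal X$ to minimize $x^\top Ay$, and the second chooses $y\in\mathcal X$ to maximize it. For $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal X$, let $F(z)=(Ay,-A^\top x)$. This map is skew, i.e., $\ip{F(u)}{z}=-\ip{F(z)}{u}$. The duality gap is
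\begin{equation}\label{eq:gap}
\Gap(z)=\max_j(A^\top x)_j-\min_i(Ay)_i=\max_{u\in\mathcal Z}\ip{F(u)}{z}\in[0,2].
\end{equation}

A regularizer $\psi$ is a differentiable, strictly convex function on $\mathcal X$. Let $D$ be the Bregman divergence of $\Psi(x,y)=\psi(x)+\psi(y)$. Optimistic mirror descent with step size $\eta$ starts from $z_0=w_1$, the pair of uniform distributions, and computes for $t\geq1$
\begin{equation}\label{eq:omd}
\begin{aligned}
z_t&=\arg\min_{z\in\mathcal Z}\ \eta\ip{F(z_{t-1})}{z}+D(z,w_t),\\
w_{t+1}&=\arg\min_{z\in\mathcal Z}\ \eta\ip{F(z_t)}{z}+D(z,w_t).
\end{aligned}
\end{equation}
The pair $z_t$ is played in round $t$. Each player can compute its half of \eqref{eq:omd} from its own losses. Our upper bounds hold for any starting point $z_0=w_1$, and our lower bounds use the uniform one.

\subsection{Base Examples}
The choice $\psi(x)=\frac12\|x\|_2^2$ gives OGDA. The choice $\psi(x)=\sum_ix_i\log x_i$ gives OMWU. In the latter case, $\nabla\psi$ exists only in the interior and $D(u,w_t)$ is unbounded, so the state can store an arbitrarily large bias against an action.

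\subsection{Some Definitions}
\begin{definition}[Forgetful Regularizer]\label{def:forget}
A regularizer is $(\sigma,L)$-forgetful, with $0<\sigma\leq L$, if for all $x,x'\in\mathcal X$,
\[
\ip{\nabla\psi(x)-\nabla\psi(x')}{x-x'}\geq\sigma\|x-x'\|_1^2,\qquad
\|\nabla\psi(x)-\nabla\psi(x')\|_\infty\leq L\|x-x'\|_1 .
\]
\end{definition}

On $\mathcal Z$ we use the norm $\|(x,y)\|=(\|x\|_1^2+\|y\|_1^2)^{1/2}$, in which its diameter is $\sqrt8$.

\begin{definition}[Movement and Potential]
For $t\geq1$ and $u\in\mathcal Z$, let
\[
\rho_t^2=\|z_t-w_t\|^2+\|w_{t+1}-z_t\|^2,\qquad
\Phi_t(u)=D(u,w_t)+\frac{\sigma}{16}\|w_t-z_{t-1}\|^2 .
\]
\end{definition}

The following inequalities are standard \cite{rs,wei,apfs}.

\begin{lemma}[One-Round Bounds]\label{lem:basic}
Let $\psi$ be $(\sigma,L)$-forgetful, let $0<\eta\leq\sigma/8$, and put $K=L/\eta\geq8$. For all $t\geq1$ and $u\in\mathcal Z$,
\begin{gather}
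-\eta\Gap(u)\leq\eta\ip{F(u)}{z_t}\leq\Phi_t(u)-\Phi_{t+1}(u)-\frac\sigma4\rho_t^2,\label{eq:basic}\\
\max\{\Gap(z_t),\Gap(w_{t+1})\}\leq5K\rho_t.\label{eq:gapmove}
\end{gather}
\end{lemma}

The quantity $\ip{F(u)}{z_t}$ is the sum of the players' regrets against $u$ in round $t$. Since $0\leq\Phi_t\leq5L$, its total over \emph{any} interval is at most $5K$, whatever happened before that interval. This is the sense in which the algorithm forgets.

\section{Lower Bounds Near the Euclidean Regularizer}\label{sec:lower}
We first design a trajectory and then fit a regularizer to it. Interpolation has been used to construct worst cases in optimization in \cite{thg,bp}.

\begin{definition}[Jet]
A $\kappa$-jet is a set of triples $(v,f,p)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ such that any two of them satisfy
\[
\|p'-p\|_2\leq\kappa\|v'-v\|_2,\qquad
\left|f'-f-\tfrac12\ip{p+p'}{v'-v}\right|\leq\kappa\|v'-v\|_2^2 .
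\]
\end{definition}

\begin{lemma}[Extension \cite{wells,legruyer}]\label{lem:ext}
For every $\kappa$-jet, there is a function $\bar f:\mathbb R^n\to\mathbb R$ with a $5\kappa$-Lipschitz gradient such that $\bar f(v)=f$ and $\nabla\bar f(v)=p$ for all of its triples.
\end{lemma}

The trajectory is made of rotations with frequencies $T^{-1},T^{-3/4},\ldots,T^{-(3/4)^k}$. Each group of rotations is amplified on the time scale of the preceding group. The amplification moves energy among four oscillators whose frequencies are slightly detuned, and a small perturbation of the regularizer is enough to produce this detuning.

\begin{lemma}[Accelerating Trajectory]\label{lem:traj}
There is an absolute constant $C$ with the following property. Let $\delta>0$ be sufficiently small, let $k\geq1$, and let $T$ be sufficiently large in terms of $\delta$ and $k$. Then there are a skew-symmetric matrix $J$ on $\mathbb R^{16k+2}$, vectors $v_t,\theta_t,\zeta_{t+1}$ of Euclidean norm at most $3$, and numbers $f_t$, for $0\leq t\leq T$, such that:
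\begin{enumerate}
\item $\theta_0=\zeta_1$, and $\theta_t=\zeta_t+Jv_{t-1}$ and $\zeta_{t+1}=\zeta_t+Jv_t$ for $1\leq t\leq T$;
\item the triples $(v_t,f_t,\theta_t-v_t)$ form a $C\delta$-jet;
\item $\|J\|_2=T^{-(3/4)^k}$ and $\|Jv_T\|_2\geq(\delta^2/2)^k\,T^{-(3/4)^k}$.
\end{enumerate}
\end{lemma}

A single regularizer can accommodate infinitely many such trajectories at nested scales.

\begin{theorem}[Vanishing Exponent]\label{thm:lower}
Let $0<\epsilon\leq1/2$, $M\geq19$ and $k=\lfloor(M-3)/16\rfloor$. There is a regularizer $\psi$ such that $x\mapsto\nabla\psi(x)-x$ is $\epsilon$-Lipschitz in the Euclidean norm and the following holds. For every $\eta\in(0,1]$ and infinitely many $T$, there is a game in which
\[
\Gap(z_T)\geq T^{-2(3/4)^k}.
\]
\end{theorem}

\begin{remark}
This regularizer is $((1-\epsilon)/M,1+\epsilon)$-forgetful, and it depends on neither $T$ nor $\eta$. Hence no bound $O(T^{-c})$ with an absolute $c>0$ holds for all forgetful regularizers, even if the hidden constant may depend arbitrarily on $M$, $\psi$ and $\eta$.
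\end{remark}

\section{Uniform Last-Iterate Rates}\label{sec:upper}
By Theorem \ref{thm:lower}, the movement can grow by a polynomial factor late in the run. We show that it cannot grow across a wide range of scales in which the game has no structure, and that every game has such a range.

\begin{definition}[Heights of a Game]
Consider the polytope
\[
\mathcal P=\{(x,y,p,q):\ x,y\in\mathcal X,\ A^\top x\leq p\one,\ Ay\geq q\one,\ p\leq1,\ q\geq-1\}.
\]
The height of a point of $\mathcal P$ is $p-q$. The heights of the game are the heights of the vertices of $\mathcal P$.
\end{definition}

The smallest height of a point of $\mathcal P$ above $z=(x,y)$ is $\Gap(z)$. In particular, all heights are non-negative.

\begin{lemma}[Empty Scale]\label{lem:empty}
In the setting of Lemma \ref{lem:basic}, let $0<h\leq1/(10K)$. If the game has no height in $(h^6,h]$, then $\Gap(z_T)\leq40K^{5/2}h$ for all $T\geq h^{-6}$.
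\end{lemma}

A game may have exponentially many heights. However, they are rational functions of only $M^2$ numbers, so few of them can be widely separated.

\begin{lemma}[Few Scales]\label{lem:scales}
There is an integer $N_M=O(M^2\log M)$ such that, in any game, every sequence of positive heights $h_1,\ldots,h_N$ with $h_1\leq1/2$ and $h_{l+1}\leq h_l^2$ has $N\leq N_M$.
\end{lemma}

\begin{theorem}[Uniform Rate]\label{thm:upper}
Let $c_M=6^{-(2N_M+1)}=M^{-O(M^2)}$. For every $(\sigma,L)$-forgetful regularizer, every $0<\eta\leq\sigma/8$, every game and every $T\geq1$,
\[
\Gap(z_T)\leq40\,(L/\eta)^{5/2}\,T^{-c_M}.
\]
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} immediately give the following.

\begin{corollary}[Best Exponent]
Let $c_M^*$ be the supremum of all $c$ such that $\sup_A\Gap(z_T)=O(T^{-c})$ for every forgetful regularizer on $\mathcal X$ and every $0<\eta\leq\sigma/8$. Then, as $M\to\infty$,
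\[
M^{-O(M^2)}\leq c_M^*\leq2^{-\Omega(M)}.
\]
\end{corollary}

\section{Optimistic Exponential Weighting with Truncation}\label{sec:trunc}
We now turn to a concrete forgetful version of OMWU. Let $s=1/M$ and
\begin{equation}\label{eq:shifted}
\psi(x)=\sum_{i=1}^M(x_i+s)\log(x_i+s).
\end{equation}
Its Hessian is diagonal with entries $1/(x_i+s)$, and $\sum_i(x_i+s)=2$. Hence it is $(1/2,M)$-forgetful. By the optimality conditions, a step of \eqref{eq:omd} from $x$ with loss vector $\ell$ is
\begin{equation}\label{eq:trunc}
x_i^++s=\max\left\{s,\ (x_i+s)\,e^{\nu-\eta\ell_i}\right\},
\end{equation}
where the scalar $\nu$ makes $x^+$ a distribution. In words, we map $x$ to its midpoint with the uniform distribution, apply exponential weighting truncated at $1/(2M)$, and invert the map. Gokcesu and Kozat \cite{gk} use this step to track experts without a $\log T$ factor. Truncation by projection goes back to \cite{hw}, and shifted multiplicative updates appear in \cite{bcns}. The property we need is that $D$ is $O(\log M)$ on the whole simplex.

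\begin{theorem}[Few Bad Rounds]\label{thm:few}
Use \eqref{eq:shifted} with $0<\eta\leq1/16$, and let $\Lambda=\log(M+1)$. In every game and for every $\epsilon>0$,
\[
\left|\{t\geq1:\Gap(z_t)\geq\epsilon\}\right|\leq\frac{7\cdot10^4\,\Lambda^3}{\eta^2\epsilon^4}.
\]
Consequently, for every $T\geq1$,
\[
\frac1T\sum_{t=1}^T\Gap(z_t)\leq22\,\Lambda^{3/4}\eta^{-1/2}\,T^{-1/4}.
\]
\end{theorem}

The proof combines interval regret with slow movement. This idea was used in \cite{separation} to obtain a game-dependent bound for OMWU. Theorem \ref{thm:few} does not say when the bad rounds occur, and they can be very late.

\begin{theorem}[A Late Bad Round]\label{thm:late}
There is an absolute constant $\gamma>0$ such that, for every sufficiently large $M$, there is a game with the following property. With \eqref{eq:shifted} and any $0<\eta\leq1/16$,
\[
\Gap(z_T)\geq\gamma/2\qquad\text{for some }T\geq2^{M^{1/10}}.
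\]
\end{theorem}

The game is a chain in which each action beats its predecessor, by a margin that doubles along the chain. The probability mass travels down the chain in one piece, and its speed doubles at each link.

\begin{remark}
For $\eta=1/16$ and a small constant accuracy, the truncated algorithm has $O(\log^3M)$ bad rounds, and the last of them can be exponentially late. In particular, it has no last-iterate bound of the form $\mathrm{poly}(M)\,T^{-c}$ with an absolute $c>0$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For optimistic mirror descent in zero-sum matrix games, forgetting is sufficient for a game-independent polynomial last-iterate rate. It is not sufficient for the dimension-independent exponent of OGDA, even for nearly Euclidean regularizers. Truncation repairs OMWU in all but polylogarithmically many rounds, but those rounds can come exponentially late.

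Two questions remain open. The first is the exact growth of $\log(1/c_M^*)$, which we place between $\Omega(M)$ and $O(M^2\log M)$. The second concerns smoother regularizers. The one in Theorem \ref{thm:lower} is only guaranteed to have a Lipschitz gradient, and we do not know whether \eqref{eq:shifted} admits an absolute exponent with a constant that grows rapidly in $M$.

\appendices

\section{Proofs of Section \ref{sec:problem}}
\subsection{Proof of Lemma \ref{lem:basic}}
\begin{proof}
In the dual norm, $F$ is $1$-Lipschitz and bounded by $\sqrt2$, and $\nabla\Psi$ is $L$-Lipschitz. By \eqref{eq:gap}, $\Gap$ is $\sqrt2$-Lipschitz. The first inequality in \eqref{eq:basic} follows from \eqref{eq:gap} and skewness.

Put $a_t=\|z_t-w_t\|$ and $b_t=\|w_{t+1}-z_t\|$, with $b_0=0$. The optimality conditions of \eqref{eq:omd} are
\begin{align*}
\eta\ip{F(z_t)}{w_{t+1}-u}&\leq D(u,w_t)-D(u,w_{t+1})-D(w_{t+1},w_t),\\
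\eta\ip{F(z_{t-1})}{z_t-w_{t+1}}&\leq D(w_{t+1},w_t)-D(w_{t+1},z_t)-D(z_t,w_t).
\end{align*}
Moreover,
\[
\eta\ip{F(z_t)-F(z_{t-1})}{z_t-w_{t+1}}\leq\eta(a_t+b_{t-1})b_t\leq\frac\sigma{16}(a_t^2+b_{t-1}^2+2b_t^2).
\]
The three left-hand sides sum to $\eta\ip{F(z_t)}{z_t-u}=\eta\ip{F(u)}{z_t}$. Using $D(z,z')\geq\frac\sigma2\|z-z'\|^2$ on the right-hand sides gives \eqref{eq:basic}.

The right-hand side of the first optimality condition equals $\ip{\nabla\Psi(w_{t+1})-\nabla\Psi(w_t)}{u-w_{t+1}}$, which is at most $\sqrt8L(a_t+b_t)\leq4L\rho_t$. Hence $\Gap(z_t)\leq(4K+\sqrt2)\rho_t$ and $\Gap(w_{t+1})\leq(4K+2\sqrt2)\rho_t$. Since $K\geq8$, \eqref{eq:gapmove} follows.
\end{proof}

\section{Proofs of Section \ref{sec:lower}}
In this appendix all norms are Euclidean, and $C$ and $O(\cdot)$ denote absolute constants.

\subsection{Proof of Lemma \ref{lem:ext}}
\begin{proof}
The theorem of Wells \cite{wells} and Le Gruyer \cite{legruyer} states that a set of triples has an interpolant with a $\Lambda$-Lipschitz gradient if and only if every ordered pair satisfies
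\[
f'-f-\tfrac12\ip{p+p'}{v'-v}\leq\frac\Lambda4\|v'-v\|^2-\frac1{4\Lambda}\|p'-p\|^2 .
\]
For a $\kappa$-jet and $\Lambda=5\kappa$, the right-hand side is at least $\frac65\kappa\|v'-v\|^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:traj}}
\begin{proof}
Split $\mathbb R^{16k+2}$ into blocks $j=0,\ldots,k$. Block $0$ is $\mathbb C$ and every other block is $(\mathbb C^2)^4$, with the real inner product. Let $\omega_j=T^{-(3/4)^j}$, and let $J$ multiply block $j$ by $\ii\omega_j$. We take $T$ so large that $\omega_k^{1/3}\leq\delta^3$.

For two times $t<t'$, a prime denotes evaluation at $t'$, and $\Delta$ denotes the increment from $t$ to $t'$. Dots denote time derivatives.

\emph{Step 1: a smooth curve.} We define a curve $\zeta(t)$ and increasing scalar functions $g_j(t)$ on $[0,T+1]$. Let $\zeta^{(0)}(t)=e^{\ii\omega_0t}$ and $g_0(t)=e^{\delta\omega_0(t-T)}$. For $j\geq1$, write $g=g_{j-1}$ and $\omega=\omega_j$. For $m=1,\ldots,4$, set
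\begin{align*}
\chi_m&=\delta^{-1}\log g+m\pi/2,& r_m&=\delta^2g\sqrt{1+\tfrac12\sin\chi_m},\\
\Omega_m&=1-8\delta\cos\chi_m,& \varphi_m(t)&=\omega\int_0^t\Omega_m,\\
\alpha(t)&=\tfrac14e^{\delta\omega(t-T)},& q&=\left(\sqrt{1-\alpha^2},\ \alpha\right).
\end{align*}
The $m$th component of block $j$ is $\zeta_m^{(j)}=r_me^{\ii\varphi_m}q$, and $g_j=2\delta^2\alpha g$.

The norm of block $j$ is $R=2\delta^2g$, and $g_j$ is the norm of the vector formed by its four second entries. Therefore, on $[0,T]$,
\begin{equation}\label{eq:clock}
|\Delta g_j|\leq\|\Delta\zeta^{(j)}\|.
\end{equation}
This also holds for $j=0$, because $\omega_0T=1$. The function $g$ is a multiple of $e^{\lambda t}$, where
\begin{equation}\label{eq:lambda}
\lambda=\delta(\omega_0+\cdots+\omega_{j-1})\in[\delta\omega^{4/3},2\delta\omega^{4/3}].
\end{equation}
As functions of $g$, both $r_m$ and $\Omega_mr_m$ are $C\delta$-Lipschitz. The sums over $m$ of $\sin\chi_m$, $\cos\chi_m$ and $\sin\chi_m\cos\chi_m$ vanish, while $\sum_m\cos^2\chi_m=2$. Hence
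\begin{equation}\label{eq:balance}
2\sum_m\Omega_mr_m\frac{dr_m}{dg}=\delta^4g\sum_m(1-8\delta\cos\chi_m)\left(2+\sin\chi_m+\frac{\cos\chi_m}{2\delta}\right)=0 .
\end{equation}

Until Step 5, we work in one block and omit its index. Let $\xi=\dot\zeta/(\ii\omega)$. In block $0$, we have $\xi=\zeta$ and $R=1$. In the other blocks,
\begin{equation}\label{eq:xi}
\xi_m-\zeta_m=(\Omega_m-1)\zeta_m-\frac{\ii}{\omega}\dot r_me^{\ii\varphi_m}q-\frac{\ii}{\omega}r_me^{\ii\varphi_m}\dot q .
\end{equation}
We have $|\dot r_m|\leq C\lambda r_m/\delta$, $|\ddot r_m|\leq C\lambda^2r_m/\delta^2$ and $|\dot\Omega_m|\leq8\lambda$. Also, $\|\dot q\|\leq C\delta\omega$ and $\|\ddot q\|\leq C\delta^2\omega^2$. By \eqref{eq:lambda}, every block therefore satisfies
\begin{equation}\label{eq:smooth}
\|\xi-\zeta\|\leq C\delta R,\quad\|\dot\xi-\dot\zeta\|\leq C\delta\omega R,\quad\|\dot\zeta\|\leq C\omega R,\quad\|\ddot\zeta\|\leq C\omega^2R .
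\end{equation}
Over an interval of length $3/\omega$, the norm $R$ changes by a factor of at most $2$.

\emph{Step 2: the sequences.} Let the vector $\zeta_t$ of the lemma be $\zeta(t)$, and define
\[
v_t=\int_t^{t+1}\xi=\frac{\zeta(t+1)-\zeta(t)}{\ii\omega},\qquad
\theta_0=\zeta(1),\qquad\theta_t=2\zeta(t)-\zeta(t-1)\quad(t\geq1).
\]
Item 1 holds by definition, and the norm bounds follow from \eqref{eq:smooth}. Since $g_j(T)=(\delta^2/2)^j$, block $k$ of $v_T$ has norm at least $R(T)/2\geq(\delta^2/2)^k$. This gives item 3.

Put $p_t=\theta_t-v_t$. By \eqref{eq:smooth}, $\theta_t=\zeta(t+1)+O(\omega^2R)$, and
\begin{equation}\label{eq:steps}
\theta_{t+1}-\theta_t=\ii\omega\xi(t)+O(\omega^2R),\quad v_t=\xi(t)+O(\omega R),\quad p_{t+1}-p_t=O(\delta\omega R).
\end{equation}
Fix integers $0\leq t<t'\leq T$, and define
\[
S=\ip{v_t+v_{t'}}{\theta_{t'}-\theta_t}-\sum_{l=t}^{t'-1}\ip{v_l+v_{l+1}}{\theta_{l+1}-\theta_l}.
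\]
Let $d=\|\Delta\zeta\|+\Delta g$, with the second term omitted in block $0$. We claim that
\begin{equation}\label{eq:claim}
\|\Delta\theta-\Delta\zeta\|\leq C\delta d,\qquad\|\Delta p\|\leq C\delta d,\qquad|S|\leq C\delta d^2 .
\end{equation}

\emph{Step 3: close times.} Suppose that $\omega\Delta t\leq1$, which is always the case in block $0$. Since $\dot\zeta=\ii\omega\zeta+O(\delta\omega R)$, we have $\zeta'=e^{\ii\omega\Delta t}\zeta+O(\delta\omega R\Delta t)$. Thus $\|\Delta\zeta\|\geq\omega R\Delta t/2$. Summing \eqref{eq:steps} gives $\Delta\theta-\Delta\zeta=O(\omega^2R\Delta t)$ and $\Delta p=O(\delta\omega R\Delta t)$.

Substitute $v=\theta-p$ in $S$. The terms containing only $\theta$ telescope to zero, so
\[
S=-\sum_{l=t}^{t'-1}\ip{p_t+p_{t'}-p_l-p_{l+1}}{\theta_{l+1}-\theta_l}=O\!\left(\delta(\omega R\Delta t)^2\right).
\]
This proves \eqref{eq:claim} for close times.

\emph{Step 4: distant times.} Suppose that $\omega\Delta t>1$. Then
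\begin{equation}\label{eq:far}
\Delta g\geq g'(1-e^{-\lambda/\omega})\geq\frac{\lambda g'}{2\omega}\geq\frac\delta2\,\omega^{1/3}g' .
\end{equation}
We first remove the discretization. Replacing $\theta$ by $\zeta$ and $v$ by $\xi$ at the two endpoints changes these vectors by $O(\omega g')$. It changes the first term of $S$ by $O(\omega g'^2)$. By \eqref{eq:far}, these errors are $O(\delta\Delta g)$ and $O(\delta(\Delta g)^2)$, respectively.

By \eqref{eq:steps} and $\ip{\xi}{\ii\xi}=0$, the $l$th summand of $S$ is $O(\omega^2g(l)^2)$. The absolute value of the sum is therefore at most
\[
C\omega^2\int_t^{t'}g^2\leq\frac{C\omega^2g'\Delta g}{\lambda}\leq\frac{C\omega^3}{\lambda^2}(\Delta g)^2\leq C\delta(\Delta g)^2 .
\]
It remains to prove
\begin{equation}\label{eq:cont}
\|\Delta(\xi-\zeta)\|\leq C\delta d,\qquad|\ip{\xi+\xi'}{\Delta\zeta}|\leq C\delta d^2 .
\end{equation}

Fix a component $m$, and omit this index from $r,\Omega,\varphi$. Since $\alpha\leq1/2$, we have $\ip q{q'}\geq1/2$, and so
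\begin{equation}\label{eq:dist}
\begin{aligned}
\|\Delta\zeta_m\|^2&=(\Delta r)^2+2rr'\left(1-\ip q{q'}\cos\Delta\varphi\right)\\
&\geq(\Delta r)^2+rr'\|\Delta q\|^2+rr'(1-\cos\Delta\varphi).
\end{aligned}
\end{equation}
We bound the increments of the three terms in \eqref{eq:xi}.
\begin{itemize}
\item The first has increment at most $8\delta\|\Delta\zeta_m\|+r|\Delta\Omega|$. Here $|\Delta\Omega|\leq8\Delta g/g$ and $r\leq C\delta^2g$.
\item The second has norm at most $C\delta\lambda g'/\omega\leq C\delta\Delta g$ at both endpoints.
\item In the third, $\dot q/(\delta\omega)$ is a bounded Lipschitz function of $\alpha\in[0,1/2]$. Its increment is thus at most $C\delta(|\Delta(re^{\ii\varphi})|+\min\{r,r'\}\|\Delta q\|)$. By \eqref{eq:dist}, this is at most $C\delta\|\Delta\zeta_m\|$.
\end{itemize}
This proves the first part of \eqref{eq:cont}. For the second, expand using \eqref{eq:xi} and $\ip q{\dot q}=0$:
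\begin{align*}
\ip{\xi_m+\xi_m'}{\Delta\zeta_m}
={}&(\Omega r+\Omega'r')\Delta r+\Delta\Omega\,rr'\left(1-\ip q{q'}\cos\Delta\varphi\right)\\
&-\frac{\sin\Delta\varphi}{\omega}\Big[(r'\dot r+r\dot r')\ip q{q'}+rr'\ip{\dot q-\dot q'}{\Delta q}\Big].
\end{align*}
The second term is $O(\delta\|\Delta\zeta_m\|^2)$, since $|\Delta\Omega|\leq16\delta$. By \eqref{eq:far}, the bracket divided by $\omega$ has absolute value at most
\[
C\delta\sqrt{rr'}\left(\Delta g+\sqrt{rr'}\|\Delta q\|\right).
\]
By \eqref{eq:dist}, both $\sqrt{rr'}|\sin\Delta\varphi|$ and $\sqrt{rr'}\|\Delta q\|$ are $O(\|\Delta\zeta_m\|)$. So the third term is $O(\delta d^2)$. Finally, by \eqref{eq:balance}, the sum of the first terms over $m$ equals
\[
\sum_m\int_g^{g'}\Big(\Omega_mr_m+\Omega_m'r_m'-2(\Omega_mr_m)(u)\Big)\,dr_m(u),
\]
where $u$ ranges over values of $g$. The Lipschitz bounds of Step 1 show that this is $O(\delta^2(\Delta g)^2)$. Thus \eqref{eq:claim} holds in all cases.

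\emph{Step 5: combining the blocks.} Now let all vectors be the full ones, and let $S$ be the sum over the blocks. By \eqref{eq:clock}, the squares of the quantities $d$ sum to at most $4\|\Delta\zeta\|^2$. Hence \eqref{eq:claim} holds for the full vectors with $\|\Delta\zeta\|$ in place of $d$, and with constants independent of $k$. For small $\delta$, it follows that $\|\Delta v\|\geq\|\Delta\zeta\|/2$. Therefore $\|\Delta p\|\leq C\delta\|\Delta v\|$ and $|S|\leq C\delta\|\Delta v\|^2$.

Set $f_0=0$ and $f_{l+1}=f_l+\frac12\ip{p_l+p_{l+1}}{v_{l+1}-v_l}$. We have the identity
\[
\ip{p+p'}{\Delta v}=\Delta\!\left(2\ip\theta v-\|v\|^2\right)-\ip{v+v'}{\Delta\theta}.
\]
Applying it to each step and to the whole interval gives $\Delta f-\frac12\ip{p+p'}{\Delta v}=S/2$. This proves item 2.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
\emph{The regularizer.} Take a trajectory from Lemma \ref{lem:traj}, and write $p_t=\theta_t-v_t$ and $\kappa=C\delta$. For any $\mu>0$, the triples
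\[
\Big(\mu(v_t-v_0),\ \ \mu^2\big(f_t-f_0-\ip{p_0}{v_t-v_0}\big),\ \ \mu(p_t-p_0)\Big)
\]
also form a $\kappa$-jet. This jet contains $(0,0,0)$, and its points have norm at most $6\mu$.

We choose a sequence of such jets with parameters $(\mu_l,T_l)$. Let $\mu_1=1/(24M)$. Given $\mu_l$, choose $T_l$ larger than all previous horizons, large enough for Lemma \ref{lem:traj}, and such that
\begin{equation}\label{eq:choice}
M^{-3/2}\mu_l(\delta^2/2)^k\geq T_l^{-(3/4)^k}.
\end{equation}
Then choose $\mu_{l+1}\leq\mu_l$ so that $12\mu_{l+1}$ is at most the norm of every non-zero point in the first $l$ jets.

The union of these jets is a $C\kappa$-jet. Indeed, comparison with $(0,0,0)$ shows that every triple has $\|p\|\leq\kappa\|v\|$ and $|f|\leq2\kappa\|v\|^2$. If $v\neq0$ belongs to one jet and $v'$ to a later one, then $\|v'\|\leq\|v\|/2\leq\|v-v'\|$. Both jet conditions follow for this pair.

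For small $\delta$, Lemma \ref{lem:ext} gives an interpolant $\bar f$ with an $\epsilon$-Lipschitz gradient. Since $16k+2\leq M-1$, there is a linear isometry $E:\mathbb R^{16k+2}\to\mathbb R^M$ with $E^\top\one=0$. Define
\[
\psi(x)=\tfrac12\|x\|^2+\bar f(E^\top x).
\]

\emph{The games.} Fix $\eta$ and one of the trajectories, with parameters $(\mu,T)$. Let $b=\mu EJv_0$ and
\[
A=-\eta^{-1}\left(EJE^\top+b\one^\top-\one b^\top\right).
\]
This matrix is skew-symmetric. Its entries lie in $[-1,1]$ for all large $l$, because $\|J\|\to0$. Since $F(x,x)=(Ax,Ax)$, both players follow the same trajectory.

The map $v\mapsto v+\nabla\bar f(v)$ fixes $0$, and it has a $2$-Lipschitz inverse by the contraction principle. Let $\hat v_t$ be the preimage of $\mu(\zeta_t-\theta_0)$, and put
\[
x_t=\one/M+\mu E(v_t-v_0),\qquad\hat x_t=\one/M+E\hat v_t .
\]
These points are within distance $12\mu$ of $\one/M$, so they lie in $\mathcal X$ and have all entries at least $1/(2M)$. Also, $x_0=\hat x_1=\one/M$. Modulo multiples of $\one$,
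\[
\nabla\psi(x_t)=\mu E(\theta_t-\theta_0),\qquad\nabla\psi(\hat x_t)=\mu E(\zeta_t-\theta_0),\qquad-\eta Ax_t=\mu EJv_t .
\]
Thus item 1 of Lemma \ref{lem:traj} gives the optimality conditions of \eqref{eq:omd}. By induction, $z_t=(x_t,x_t)$ and $w_t=(\hat x_t,\hat x_t)$ for $t\leq T$.

\emph{The gap.} Let $\ell=Ax_T$. Since $\ip{x_T}\ell=0$,
\[
\Gap(z_T)=2\sum_ix_{T,i}\big(\ell_i-\min_j\ell_j\big)\geq\frac{\max_j\ell_j-\min_j\ell_j}{M}\geq\frac{\mu\|Jv_T\|}{\eta M^{3/2}}.
\]
The last step uses that the entries of $EJv_T$ sum to zero. Item 3 of Lemma \ref{lem:traj} and \eqref{eq:choice} complete the proof.
\end{proof}

\section{Proofs of Section \ref{sec:upper}}
\subsection{Proof of Lemma \ref{lem:empty}}
\begin{proof}
Dividing $\psi$ and $\eta$ by $\sigma$ changes neither the iterates nor $K$. So assume $\sigma=1$, which gives $\eta\leq1/8$ and $L\leq K/8$. Summing \eqref{eq:basic} with an equilibrium $u$ gives
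\[
\sum_{t\geq1}\rho_t^2\leq4D(u,w_1)\leq16L\leq2K.
\]
Let $\tau=\lceil2Kh^{-4}\rceil$, so that $\tau<T$. Some $t\in[T-\tau,T-1]$ has $\rho_t\leq h^2$. By \eqref{eq:gapmove}, $\Gap(w_{t+1})\leq5Kh^2$.

Lift $w_{t+1}$ to a point of $\mathcal P$ with height $\Gap(w_{t+1})$, and write that point as a convex combination of vertices. The vertices with height above $h$ have total weight at most $5Kh\leq1/2$. All others have height at most $h^6$. Discard the former, renormalize, and project to $\mathcal Z$. This gives a point $u$ with
\[
\Gap(u)\leq h^6,\qquad\|u-w_{t+1}\|\leq15Kh .
\]
Summing \eqref{eq:basic} with this $u$ over the rounds $t+1,\ldots,T$, we get
\[
\frac{\rho_T^2}4\leq\Phi_{t+1}(u)+\eta\tau h^6\leq\frac K{16}(15Kh)^2+\frac{h^4}{16}+\frac{3Kh^2}8\leq16K^3h^2 .
\]
The claim follows from \eqref{eq:gapmove}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:scales}}
\begin{proof}
We use a pigeonhole argument like the one behind Siegel's lemma. Call the sum of the absolute values of the coefficients of a polynomial its length.

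The polytope $\mathcal P$ is the product of a polytope in $(x,p)$ and one in $(y,q)$. A vertex of either factor solves a non-singular linear system of order $M+1$. Each entry of $A$ occurs at most once in this system, and all other coefficients are $0$ or $\pm1$. By Cramer's rule, $h_l=P_l(A)/Q_l(A)$ with $Q_l(A)\neq0$. Here $P_l$ and $Q_l$ are integer polynomials of degree at most $2$ in each entry of $A$, and of length at most $B=2((M+1)!)^2$.

The numbers $\lambda_l=\log_2(1/h_l)$ satisfy $\lambda_l-\sum_{i<l}\lambda_i\geq1$. Hence any two of the $2^N$ products $\prod_{l\in I}h_l$, for $I\subseteq\{1,\ldots,N\}$, differ by a factor of at least $2$. Each product exceeds the sum of all smaller ones. Therefore the $2^{2^N}$ sums of subfamilies of these products are distinct.

Multiply these sums by $\prod_lQ_l(A)$. Each becomes the value at $A$ of an integer polynomial of degree at most $2N$ in each of the $M^2$ variables, and of length at most $(2B)^N$. Counting such polynomials gives
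\[
2^{2^N}\leq\left(2(2B)^N+1\right)^{(2N+1)^{M^2}} .
\]
Taking logarithms twice yields $N=O(M^2\log(N+M))$, and so $N=O(M^2\log M)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Let $u_0=T^{-c_M}$ and $u_{i+1}=u_i^6$. If $u_0>1/(10K)$, the claimed bound exceeds $2$ and there is nothing to prove. Otherwise, consider the intervals $(u_{i+1},u_i]$ for $0\leq i\leq2N_M$. If each contained a height, those with even $i$ would give $N_M+1$ heights contradicting Lemma \ref{lem:scales}. So some interval $(u_i^6,u_i]$ contains none. Since $u_i^{-6}\leq u_0^{-6^{2N_M+1}}=T$, Lemma \ref{lem:empty} gives
\[
\Gap(z_T)\leq40K^{5/2}u_i\leq40K^{5/2}T^{-c_M}.\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:trunc}}
\subsection{Proof of Theorem \ref{thm:few}}
\begin{proof}
For one player, the divergence is $\sum_i(u_i+s)\log\frac{u_i+s}{x_i+s}\leq2\Lambda$. Thus $D\leq4\Lambda$ and $\Phi_t\leq4.5\Lambda$. Summing \eqref{eq:basic} at an equilibrium, with $\sigma=1/2$, gives
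\begin{equation}\label{eq:path}
\sum_{t\geq1}\|z_{t+1}-z_t\|^2\leq2\sum_{t\geq1}\rho_t^2\leq64\Lambda .
\end{equation}
We may assume $\epsilon\leq2$. Let $\tau=\lceil10\Lambda/(\eta\epsilon)\rceil\leq11\Lambda/(\eta\epsilon)$.

Suppose that $\Gap(z_t)\geq\epsilon$, and choose $u$ with $\ip{F(u)}{z_t}\geq\epsilon$. By \eqref{eq:basic}, the sum of $\ip{F(u)}{z_l}$ over the window $t\leq l<t+\tau$ is at most $4.5\Lambda/\eta$. Hence one of its terms is at most $0.45\epsilon$. For that $l$, we have $\|z_l-z_t\|\geq0.55\epsilon/\sqrt2\geq\epsilon/3$. By the Cauchy--Schwarz inequality, the window contributes at least $\epsilon^2/(9\tau)$ to \eqref{eq:path}.

Cover the bad rounds greedily by disjoint windows, each starting at a bad round. There are at most $576\Lambda\tau/\epsilon^2$ windows. So there are at most $576\Lambda\tau^2/\epsilon^2\leq B/\epsilon^4$ bad rounds, where $B=7\cdot10^4\Lambda^3/\eta^2$. Finally,
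\[
\frac1T\sum_{t=1}^T\Gap(z_t)\leq\int_0^\infty\min\left\{1,\frac B{T\epsilon^4}\right\}d\epsilon=\frac43\left(\frac BT\right)^{1/4},
\]
which gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:late}}
\begin{proof}
Constants $C$ and $O(\cdot)$ are absolute. We fix a small $\gamma\leq1/100$ in Step 3, and then take $M$ large.

\emph{Step 1: the game.} Let $k=\lfloor M^{1/10}\rfloor$, $\beta=M^{-1/5}$ and $c_m=\gamma2^{m-k}$. Actions $1,\ldots,k$ form the chain, and the others are idle. Say that $a$ beats $b$ by $c$ if $A_{ba}=c=-A_{ab}$. The non-zero entries of $A$ are as follows.
\begin{itemize}
\item Action $m+1$ beats action $m$ by $c_m$, for $1\leq m<k$.
\item Action $m$ beats action $l$ by $\beta c_l$, for $1\leq m\leq l-2\leq k-2$.
\item Action $1$ beats each idle action by $1$, and actions $2,\ldots,k$ beat it by $\gamma$.
\end{itemize}
Since $A$ is skew-symmetric, the two players behave identically. In this proof, $z_t$ and $w_t$ denote the vectors of one player. We write $W_{t,m}=w_{t,m}+s$, and $G=-Az$ for the gains against $z$. The idle actions always have equal weights. We use the index $0$ for their total mass, their total shifted weight, and their common gain. Time indices are omitted when clear.

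In \eqref{eq:trunc}, normalization forces $-\eta\max_mG_m\leq\nu\leq-\eta\min_mG_m$. Hence each step changes every shifted weight by a factor in $[1/2,2]$. In particular, $z_{t,m}\leq2W_{t,m}$.

\emph{Step 2: the idle actions vanish.} For every $z$ and $m\ge1$, we have $G_0\leq-\gamma(1-z_0)\leq G_m$. So no step increases the idle mass, and
\[
W_{t+1,m}\leq W_{t,m}e^{\eta(G_m-G_0)}.
\]
Let $t_0$ be the first round with $w_{t_0,0}=0$. Then $z_{t,0}=w_{t,0}=0$ for all $t\geq t_0$. We claim that $t_0$ is finite and that
\begin{equation}\label{eq:opening}
W_{t,m}\leq M^{-0.9}\qquad(2\leq m\leq k,\ \ t\leq t_0+1).
\end{equation}
This holds at $t=1$. Suppose it holds up to a round $t\leq t_0$. In all these rounds, $z_0+z_1\geq3/4$, and so $G_1-G_0\geq z_0+z_1-\gamma\geq1/2$. Before round $t_0$, the idle weights $W_0$ are not truncated, so $W_1/W_0$ grows by a factor of at least $e^{\eta/2}$ per round. This ratio always lies in $[s/2,3]$, and $z_1\leq4W_1/W_0$. It follows that
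\[
\eta t\leq2\log(6M)+1,\qquad\eta\sum_{l\leq t}z_{l,1}\leq C,
\]
where the second bound sums a geometric series. For $m\geq2$, we have $G_m-G_0\leq2\gamma+z_1$. Hence $W_{t+1,m}\leq CM^{4\gamma-1}\leq M^{-0.9}$, which proves the claim.

From round $t_0$ on, omitting indices outside $\{1,\ldots,k\}$,
\begin{equation}\label{eq:gains}
G_m=c_{m-1}z_{m-1}-c_mz_{m+1}-\beta c_m\sum_{l\leq m-2}z_l+\beta\sum_{l\geq m+2}c_lz_l .
\end{equation}
In particular, $G_{j+1}-G_j\leq c_j$ for every $j<k$.

\emph{Step 3: estimates within a stage.} Stage $1$ starts in round $t_0+1$. Stage $j+1$ starts in the first subsequent round in which $W_j\leq M^{-1/4}W_{j+1}$, and this ends stage $j$. We prove by induction that, in stages $j\leq k-2$ and in the first round of stage $k-1$,
\begin{equation}\label{eq:hyp}
W_m\leq\beta/4\qquad\text{for all chain actions }m\notin\{j,j+1\}.
\end{equation}
This holds initially by \eqref{eq:opening}. Assume that it holds up to the current round. All estimates in this step concern the rounds so far.

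In a round of stage $j\leq k-2$, we have $z_m\leq\beta/2$ for $m\notin\{j,j+1\}$, and $z_j+z_{j+1}\geq0.9$. Also, $H=W_j+W_{j+1}$ lies in $[1-k\beta,1+ks]$. Subtract $\beta\sum_{l\geq j+3}c_lz_l$ from all gains, which does not change the update. Call the resulting gains $\widetilde G$, and let $\nu_t$ be the corresponding normalizer in the step from $w_t$ to $w_{t+1}$. By \eqref{eq:gains},
\begin{equation}\label{eq:cases}
\begin{aligned}
\widetilde G_j&=-c_jz_{j+1}+O(\beta c_j),&\widetilde G_{j+1}&=c_jz_j+O(\beta c_j),\qquad\widetilde G_{j+2}\leq2c_jz_{j+1},\\
\widetilde G_m&\leq5\beta c_j\quad(1\leq m<j),&\widetilde G_m&\leq c_m(\beta/4-0.9\beta)\leq0\quad(m\geq j+3).
\end{aligned}
\end{equation}

Within the stage, $W_{t,j}\geq M^{-1/4}/4$. Hence $W_{t+1,j}\geq M^{-1/4}/8>s$, and this weight is not truncated. Thus $\log(W_{j+1}/W_j)$ increases by at least $\eta c_j/2$ per round. The number $n_j$ of rounds spent in the stage therefore satisfies
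\begin{equation}\label{eq:length}
\eta c_jn_j\leq5\log M .
\end{equation}

Next we bound the normalizers. If $z_{t,j+1}>0$, that coordinate is not truncated in the step from $w_t$ to $z_t$. This step uses gains with $G_{j+1}-G_j\leq c_j$, so
\[
W_jz_{j+1}\leq e^{\eta c_j}W_{j+1}(z_j+s).
\]
This inequality is trivial if $z_{t,j+1}=0$. Together with \eqref{eq:cases}, it gives
\[
\frac{W_j\widetilde G_j+W_{j+1}\widetilde G_{j+1}}H\geq-Cc_j(c_j+\beta).
\]
Truncation only increases weights. Applying Jensen's inequality to the coordinates $j$ and $j+1$ yields
\[
\nu_t\leq\log\frac{W_{t+1,j}+W_{t+1,j+1}}{W_{t,j}+W_{t,j+1}}+C\eta c_j(c_j+\beta).
\]
Within a stage, the logarithms telescope to at most $Ck\beta$. Let $j(t)$ be the stage of round $t$, and let $C_0\geq5$ bound the constants in \eqref{eq:cases}. By \eqref{eq:length}, every interval $I$ of rounds satisfies
\begin{equation}\label{eq:nu}
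\sum_{t\in I}\left(\nu_t+C_0\eta\beta c_{j(t)}\right)\leq C\left(k^2\beta+(k\beta+\gamma)\log M\right)\leq0.01\log M,
\end{equation}
provided that $\gamma$ is a small enough constant and $M$ is large.

\emph{Step 4: closing the induction.} Unrolling \eqref{eq:trunc} and using $W_{a,m}\geq s$, we obtain, for $a\leq t$,
\begin{equation}\label{eq:unroll}
W_{t+1,m}\leq W_{a,m}\max_{a\leq b\leq t+1}\exp\left(\sum_{l=b}^t\big(\nu_l+\eta\widetilde G_{l,m}\big)\right).
\end{equation}
Let the current round $t$ be in stage $j$. We apply \eqref{eq:cases}, \eqref{eq:nu} and \eqref{eq:unroll} to each kind of action.
\begin{itemize}
\item If $m\geq j+3$, its shifted gains have been non-positive in all stages. Hence $W_{t+1,m}\leq M^{-0.89}$.
\item If $m<j$, then $W_m\leq2M^{-1/4}$ at the start of stage $m+1$. Hence $W_{t+1,m}\leq2M^{-0.24}$.
\item If $m=j+2$, let $a$ be the first round of stage $j$, so that $W_{a,m}\leq M^{-0.89}$. Since $W_j$ is not truncated,
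\[
\eta c_j\sum_{l=a}^tz_{l,j+1}\leq\log\frac{W_{a,j}}{W_{t+1,j}}+0.01\log M\leq\log(16M^{0.26}).
\]
Hence $W_{t+1,m}\leq M^{-0.88}(16M^{0.26})^2=256M^{-0.36}$.
\end{itemize}
All three bounds are below $\beta/4$. If round $t+1$ starts a new stage, then also $W_{t+1,j}\leq2M^{-1/4}\leq\beta/4$. This proves \eqref{eq:hyp}. By \eqref{eq:length}, each of the stages $1,\ldots,k-2$ ends.

\emph{Step 5: the late round.} Let $T$ be the first round of stage $k-1$. By Step 4, all chain weights other than $W_{T,k-1}$ are at most $\beta/4$, so $z_{T,k-1}\geq0.9$. The duality gap in round $T$ is therefore
\[
2\max_mG_m\geq2G_k\geq2(0.9c_{k-1}-\beta c_k)\geq\gamma/2 .
\]
Finally, $W_2$ rises during stage $1$ from at most $M^{-0.9}$ to at least $1/2$. By \eqref{eq:cases}, \eqref{eq:nu} and \eqref{eq:unroll}, this requires $\eta c_1n_1\geq0.89\log M-\log2\geq1$. Hence $T\geq n_1\geq1/c_1\geq2^{k+1}\geq2^{M^{1/10}}$.
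\end{proof}

\end{document}
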